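\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{Attainment of the Lindsay--Basak Bound for Multivariate Normal Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the line, the Lindsay--Basak bound (the Christoffel function) is the supremum of the mass
that a distribution with $2n$ normal moments can place at a point $x$. We show that this fails
in every fixed dimension $d\ge2$, when all moments of total degree at most $2n$ are matched,
and we find the order of the error. Put $s=n^{1/6}(2\sqrt n-|x|)$ and fix $\delta>0$. If
$|x|\ge\delta\sqrt n$ and $s$ exceeds a constant depending on $d$ and $\delta$, the largest
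mass falls short of the bound by a fraction of exact order $s^{-3/2}$. The shortfall tends to
zero as $s\to\pm\infty$, uniformly in $n$ and $x$. Thus the bound is asymptotically exact away
from the shell $|x|=2\sqrt n+O(n^{-1/6})$, but at some points of that shell it misses by a
fixed fraction for all large $n$. For each $n$, it is attained by a finitely supported
distribution once $|x|$ is large enough.
\end{abstract}

\newpage

Lindsay and Basak (2000) bounded the difference between two c.d.f.'s with the same $2n$ moments
in terms of the inverse moment matrix. Portnoy (2014, 2015) asked whether their bound is
attained for normal moments. At the origin this amounts to maximizing a point mass, and he found
that the extreme value is attained for even $n$ and only approached for odd $n$. This paper takes
up the point-mass problem for the multivariate normal law.

Fix $d\ge2$. Let $Z$ be standard normal in $\RR^d$, with density $\varphi$, and let $\Pi_n$ be the
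polynomials of total degree at most $n$. A random vector $X$ is {\it matching} if $EP(X)=EP(Z)$
for all $P\in\Pi_{2n}$. Let $v(x)$ list the monomials in $\Pi_n$, let $M=E\,v(Z)v(Z)'$, and let
$K_n(x,y)=v(x)'M^{-1}v(y)$ be the reproducing kernel of $\Pi_n$. For $n\ge1$ we compare
$$
p_n(x)=\sup\{\Pr(X=x): X \mbox{ matching}\}
\qquad\mbox{and}\qquad
\lambda_n(x)=1/K_n(x,x).
$$
The second quantity is the Lindsay--Basak bound. It is classical that $p_n\le\lambda_n$, and that
equality holds on the line, where nonnegative polynomials are sums of squares. Schm\"udgen (2017,
Chapter 18) treats maximal masses in several variables. The existence of nonnegative polynomials
that are not sums of squares does not by itself show that anything is lost for the normal law, or
that a loss can persist as $n\to\infty$. We know of no earlier answer to either question.

Both answers are expressed through
\begin{equation}\label{sdef}
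s=n^{1/6}\,(2\sqrt n-|x|).
\end{equation}
Theorem \ref{gap} gives $1-p_n(x)/\lambda_n(x)\asymp s^{-3/2}$ when $|x|\ge\delta\sqrt n$ and
$s\ge s_0(d,\delta)$. Theorem \ref{final} shows that $p_n/\lambda_n\to1$ as $|s|\to\infty$, while
$\inf_x p_n/\lambda_n$ stays away from both $0$ and $1$ for large $n$.

The closest earlier work concerns a translation-invariant analogue, Tur\'an's problem for positive
definite functions supported in a convex body. For the ball the bound given by squares is exact
(Gorbachev, 2001; Kolountzakis and R\'ev\'esz, 2003). Kolountzakis, Lev and Matolcsi (2025) develop
the duality theory, and the preprint arXiv:2612.47422 reports that the bound fails for some other
bodies. In our problem the local model is the ball, so the loss has a different source. At points
$y$ well separated from $x$, the function $K_n(x,y)$ can be a sum of two crossing waves, and a
matching distribution cannot concentrate on the zeros of such a sum.

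Below, $c$ and $C$ are positive constants depending only on $d$, and on $\delta$ where it appears.
The same holds for the constants implied by $O(\cdot)$ and $\asymp$. We begin with two standard facts.

\begin{lemma}\label{basic}
(a) If $X$ is matching, then
\begin{equation}\label{defect}
1-\frac{\Pr(X=x)}{\lambda_n(x)}=\lambda_n(x)\,E\left[K_n(x,X)^2\,;\,X\ne x\right].
\end{equation}
(b) If $EP(Z)\ge\rho P(x)$ for every nonnegative $P\in\Pi_{2n}$, then $p_n(x)\ge\rho$.
\end{lemma}

\begin{proof}
For (a), separate the event $X=x$ in $EK_n(x,X)^2=K_n(x,x)$. For (b), let $0<\rho'<\rho$. The
functional $P\mapsto EP(Z)-\rho'P(x)$ is strictly positive on the nonzero nonnegative members of
$\Pi_{2n}$. So it is interior to the closure of the convex cone generated by the point evaluations,
and hence lies in that cone. Adding mass $\rho'$ at $x$ to a representing measure gives a matching
distribution.
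\end{proof}

\bigskip

Far out in the tail, the one-dimensional solution survives.

\begin{theorem}\label{far}
For each $n$ there is a number $r$, depending on $n$ and $d$, with the following property. If
$|x|>r$, then some matching $X$ with finite support has $\Pr(X=x)=\lambda_n(x)$.
\end{theorem}

\begin{proof}
Write points as $(t,y)\in\RR\times\RR^{d-1}$ and rotate so that $x=(a,0)$, $a>0$. Let $h_n$ be the
orthonormal Hermite polynomial. Expanding $K_n$ in products of Hermite polynomials shows that, as
$a\to\infty$, the polynomial $K=K_n(x,\cdot)/h_n(a)$ tends coefficientwise to $h_n(t)$, and that
$\lambda_n(x)\sim n!\,a^{-2n}$. Therefore the functional
$$
L_a(P)=EP(Z)-\lambda_n(x)P(x),\qquad P\in\Pi_{2n},
$$
tends to $EP(Z)$ minus $n!$ times the coefficient of $t^{2n}$ in $P$. This limit is the product Gauss
rule with $n$ nodes in $t$ and $2n+1$ nodes in each other coordinate. All its weights are positive.

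Let $V$ consist of the members of $\Pi_{2n}$ of degree less than $n$ in $t$. For large $a$, division
by $K$ gives $\Pi_{2n}=K\Pi_n+V$, and $L_a$ vanishes on $K\Pi_n$ by the reproducing property. No
nonzero member of $V$ vanishes at all the nodes, so evaluations at the nodes span the dual of $V$.
The zeros of $h_n$ are simple, so each node can be moved by $o(1)$ onto the zero set of $K$. A change
of $o(1)$ in the weights then makes the rule agree with $L_a$ on $V$, and hence on $\Pi_{2n}$. The
weights remain positive. Now add mass $\lambda_n(x)$ at $x$.
\end{proof}

\bigskip

We next construct large atoms when $|x|<2\sqrt n$. Put $R=\sqrt{4n+2d+2}$, and for $|x|<R$ define
\begin{equation}\label{scales}
q=\sqrt{R^2-|x|^2},\qquad \eps=q/R,\qquad \ell=q\eps,\qquad \Lambda=q\ell=q^3/R .
\end{equation}
We write $q(x)$, $\Lambda(x)$ when the point must be shown. Polynomials of degree $n$ oscillate near
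$x$ on the scale $1/q$, and $q$ itself varies on the scale $\ell$. Note that $\Lambda\le q^2$, and that
$\Lambda\asymp s^{3/2}$ for $s\ge1$. Set
$$
\gamma=\left(4^d\pi^{d/2}\,\Gamma(d/2+1)\right)^{-1}.
$$
The following lemma is a local form of the quadrature formula at Bessel zeros (Ben Ghanem and
Frappier, 1998). The facts used about Bessel functions are in Watson (1944).

\begin{lemma}\label{bessel}
Let $L$ be large, with $L-(d+1)\pi/4\in\pi\mathbb{Z}$. Let $G$ be holomorphic near the rectangle
$|\re z|\le L$, $|\im z|\le L/2$, and nonnegative on $[-L,L]$. If $\mathcal C$ is the part of the
boundary of the rectangle in the upper half-plane, then
$$
2^d\,\Gamma(\tfrac d2)\Gamma(\tfrac d2+1)\,G(0)\le\int_{-L}^LG(z)|z|^{d-1}dz
+C\int_{\mathcal C}|G(z)e^{2iz}|\,|z|^{d-1}|dz| .
$$
\end{lemma}

\begin{proof}
Since $|G(-z)|=|G(-\bar z)|$, we may replace $G$ by its even part. Let $\mu=d/2$ and
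$$
f(z)=G(z)z^{d-1}\frac{H^{(1)}_\mu(z)}{J_\mu(z)}=G(z)z^{d-1}\left(1+i\,\frac{Y_\mu(z)}{J_\mu(z)}\right).
$$
Integrate $f$ counterclockwise around the part of the rectangle in the first quadrant, with small
indentations at $0$ and at the zeros of $J_\mu$, all of which are real. The total is zero. Take real
parts and let the indentations shrink.

The real axis contributes $\int_0^LG(z)z^{d-1}dz$. On the imaginary axis $G$ is real and
$H^{(1)}_\mu/J_\mu$ is a real multiple of $i^{-d-1}$, so $f\,dz$ is imaginary and contributes nothing.
As $z\to0$,
$$
zf(z)\to-i\pi^{-1}2^d\,\Gamma(\mu)\Gamma(\mu+1)G(0),
$$
so the quarter circle contributes $-2^{d-1}\Gamma(\mu)\Gamma(\mu+1)G(0)$. By the Wronskian identity,
the half circle at a positive zero $z_k$ contributes $-2G(z_k)z_k^{d-2}/J_\mu'(z_k)^2\le0$. On the two
remaining sides, Hankel's asymptotic formulas and the choice of $L$ give
$|H^{(1)}_\mu/J_\mu|\le C|e^{2iz}|$. Doubling the resulting inequality proves the lemma.
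\end{proof}

\bigskip

We apply this along ellipses through $x$. Restriction to ellipses is a familiar device in polynomial
inequalities (Sarantopoulos, 1991); the ones used here are orbits of the harmonic oscillator.

\begin{theorem}\label{inside}
If $|x|<R$ and $\Lambda$ exceeds a constant depending only on $d$, then
$$
p_n(x)\ge\left(1-\frac C\Lambda\right)\frac{\varphi(x)}{\gamma q^d}.
$$
\end{theorem}

\begin{proof}
Two constants $A,B\ge1$ will be chosen later; $c$ and $C$ do not depend on them. Assume $\Lambda\ge B$
and put
$$
b=q\sqrt{1+2B/\Lambda}\in[q,2q],\qquad N=\tfrac12(|x|^2+b^2)=2n+d+1+B/\eps .
$$
Let $P\in\Pi_{2n}$ be nonnegative. For a unit vector $\theta$ define
\begin{align*}
y(\tau)&=x\cos\tau+b\,\theta\sin\tau, & z(\tau)&=\tfrac12\int_0^\tau y'\cdot y',\\
F(\tau)&=P(y(\tau))\,\varphi(y(\tau)), & j(\tau)&=(b\sin\tau)^{d-1}\,y'(\tau)\cdot\theta .
\end{align*}
The dot product is extended bilinearly, so these functions are entire. For a complex constant $\beta$,
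$$
y\cdot y=N+\beta e^{2i\tau}+\bar\beta e^{-2i\tau},\qquad
y'\cdot y'=N-\beta e^{2i\tau}-\bar\beta e^{-2i\tau}.
$$
The terms in $e^{-2i\tau}$ cancel in $-y\cdot y/2+2iz$, which gives
\begin{equation}\label{cancel}
F(\tau)e^{2iz(\tau)}=\mbox{const}\cdot P(y(\tau))\,e^{iN\tau}\exp(-\beta e^{2i\tau}).
\end{equation}
Now let
$$
m(\tau)=\frac{(y-x)\cdot(y-x)}{\ell^2\,(1-i\tau/\eps)^6},\qquad
U(\tau)=F\,e^{2iz}\,j\,m\;e^{-i(B-1)\tau/\eps}.
$$
The trigonometric polynomial $P(y)\,j\,(y-x)\cdot(y-x)$ has degree at most
$2n+d+2\le N-(B-1)/\eps$. By \eqref{cancel}, $U(\tau)(1-i\tau/\eps)^6$ is bounded in the upper
half-plane. So $U$ belongs to the Hardy space $H^1$ there.

Let $c_0$ be a small absolute constant. On the disc $|\tau|\le c_0\eps$ we have
$|y'-b\theta|\le3c_0b$, because $|x|\eps\le b$. Thus $2z'/b^2$ is uniformly close to $1$ on this disc.
It follows that $2z/b^2$ is bi-Lipschitz there with absolute constants, that $\im z$ has the sign of
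$\im\tau$, and that the image of the disc under $z$ contains $\{|z|\le c_0\Lambda/4\}$. For large
$\Lambda$, choose $L$ as in Lemma \ref{bessel} with $c_0\Lambda/16\le L\le c_0\Lambda/8$.

Let $\mathcal C'$ be the preimage of $\mathcal C$ in the disc. On $\mathcal C'$ we have
$|\tau|\asymp\eps$ and $|m|\ge c$. On the preimage of the top side, $\im\tau\ge c\eps$. The length of
$\mathcal C'$ inside any disc of radius $r$ is at most $Cr$. By Carleson's embedding theorem (Garnett,
1981, Chapter II), this last property implies
\begin{equation}\label{carleson}
\int_{\mathcal C'}|U|\,|d\tau|\le C\int_{\RR}|U|\,d\tau=C\int_{\RR}F\,|j|\,|m|\,d\tau .
\end{equation}

Apply Lemma \ref{bessel} to
$$
G(z)=\psi(z)\,\frac{F(\tau)j(\tau)}{z^{d-1}z'(\tau)},\qquad \psi(z)=e^{-Az^2/L^2},\qquad z=z(\tau).
$$
This function is holomorphic near the rectangle, nonnegative on $[-L,L]$, and satisfies
$G(0)=(2/b)^dP(x)\varphi(x)$. We have $|\psi|\le e^{-3A/4}$ on the vertical sides and
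$|\psi|\le e^{A/4}$ on the top. Given $A$, we can therefore choose $B$ so that
$|\psi|\,e^{-(B-1)\im\tau/\eps}\le e^{-3A/4}$ on all of $\mathcal C'$. The contour term in the lemma is
then at most $Ce^{-3A/4}$ times the left side of \eqref{carleson}.

Put $\Delta(y)=\min(1,|y-x|^2/\ell^2)$. For real $\tau$ we have
$|y-x|\le2\ell(|\tau|/\eps+\tau^2/\eps^2)$, and so $|m|\le C\Delta(y)/(1+\tau^2)$. For real $z$ with
$|z|\le L$ we have $|z|/L\asymp|y-x|/\ell$, and so $\psi\le1-c\Delta(y)$, with $c<1$. By periodicity,
\begin{multline}\label{oneellipse}
4^d\,\Gamma(\tfrac d2)\Gamma(\tfrac d2+1)\,b^{-d}P(x)\varphi(x)\\
\le\int_{-c_0\eps}^{c_0\eps}(1-c\Delta)F|j|\,d\tau+Ce^{-3A/4}\int_{-\pi}^{\pi}\Delta\,F|j|\,d\tau .
\end{multline}

The map $(\tau,\theta)\mapsto y$ on $(0,\pi)\times S^{d-1}$ has Jacobian $|j|$. It is at most
two-to-one, because $|y-x\cos\tau|^2=b^2(1-\cos^2\tau)$ is a quadratic equation for $\cos\tau$. It is
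one-to-one for $0<\tau\le c_0\eps$, since $b\cos\tau>|x|\sin\tau$ there and the spheres traced out by
$\theta$ are strictly nested. The substitution $(\tau,\theta)\to(-\tau,-\theta)$ preserves $y$ and $|j|$.
Integrating \eqref{oneellipse} over $\theta$ and dividing by two thus gives
$$
\frac{P(x)\varphi(x)}{\gamma b^d}\le\int_{\RR^d}\left(1-c\Delta+Ce^{-3A/4}\Delta\right)P\varphi\,dy .
$$
Choose $A$ with $Ce^{-3A/4}\le c$. The right side is then at most $EP(Z)$. Lemma \ref{basic}(b) and the
definition of $b$ finish the proof.
\end{proof}

\bigskip

When $|x|>2\sqrt n$ we use the ellipses having the segment $[-x,x]$ as an axis. On each of them we
argue as in Szeg\H{o}'s theory of the Christoffel function off the support.

\begin{theorem}\label{outside}
Let $|x|=\sqrt n\,(w+1/w)$ with $0<w<1$, and put
$$
\mathcal E_n(x)=\sqrt{2\pi n}\;(1-w^2)^2(1-w^4)^{(d-1)/2}\,w^{2n}e^{-n(1+w^2)} .
$$
If $n^{1/3}(1-w)\to\infty$, then $p_n(x)\sim\lambda_n(x)\sim\mathcal E_n(x)$.
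\end{theorem}

\begin{proof}
Again take $x=(a,0)$. Mehler's formula and Cauchy's formula give, with $r=w^2$ and $z=re^{i\tau}$,
$$
K_n(x,x)=\frac{r^{-n}}{2\pi}\int_{-\pi}^{\pi}\frac{e^{\Phi(\tau)}\,d\tau}{(1-z)(1-z^2)^{d/2}},
\qquad \Phi(\tau)=\frac{a^2z}{1+z}-in\tau .
$$
Here $a^2=n(1+r)^2/r$. Let $\sigma^2=n(1-r)/(1+r)$. Then $\Phi(0)=n(1+r)$, $\Phi'(0)=0$,
$\Phi''(0)=-\sigma^2$, and $\Phi'''=O(n)$ on $[-1,1]$. The identity
$\re\frac{z}{1+z}=\frac12-\frac{1-r^2}{2|1+z|^2}$ yields
$$
\re\Phi(\tau)-\Phi(0)\le-\sigma^2(1-\cos\tau).
$$
The denominator has its least modulus at $\tau=0$, and its logarithmic derivative is $O(1/(1-r))$. By
hypothesis $\sigma(1-r)\to\infty$ and $n/\sigma^3\to0$. Dominated convergence in the variable
$\sigma\tau$ now gives
$$
K_n(x,x)\sim\frac{r^{-n}e^{n(1+r)}}{\sqrt{2\pi}\,\sigma(1-r)(1-r^2)^{d/2}}=\frac1{\mathcal E_n(x)}.
$$

It remains to bound $p_n(x)$ from below. Let $P\in\Pi_{2n}$ be nonnegative. Symmetrizing in $y$ changes
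neither $P(x)$ nor $EP(Z)$, so assume $P(t,y)=P(t,-y)$. For $\eta\in\RR^{d-1}$,
$$
Q(t)=P\left(t,\ \eta\,w\sqrt{(a^2-t^2)/n}\,\right)
$$
is then a polynomial of degree at most $2n$ that is nonnegative on $[-a,a]$. By the Markov--Luk\'acs
theorem (Szeg\H{o}, 1975, Theorem 1.21.1), $Q=f^2+(a^2-t^2)g^2$ with real polynomials $f,g$ and
$\deg f\le n$. So $Q\ge f^2$ on $[-a,a]$ and $f(a)^2=P(x)$.

Put $\zeta=e^{i\tau}$ and $t=\sqrt n(\zeta+1/\zeta)$, so that $w\sqrt{(a^2-t^2)/n}=|1-w^2\zeta^2|$.
Keeping only the slab $|t|\le2\sqrt n$ and changing variables, we obtain
\begin{equation}\label{slab}
EP(Z)\ge\int_{\RR^{d-1}}I(\eta)\,d\eta,\qquad I(\eta)=\frac12\int_0^{2\pi}f(t)^2|D(\zeta)|^2d\tau,
\end{equation}
where $D$ is holomorphic in the unit disc, $D(0)>0$, and
\begin{multline*}
D(\zeta)^2=(2\pi)^{-d/2}\sqrt n\,(1-\zeta^2)(1-w^2\zeta^2)^{d-1}\\
\times\exp\left\{-n(1+\zeta^2)-\tfrac12|\eta|^2(1+w^4-2w^2\zeta^2)\right\}.
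\end{multline*}
Apply Cauchy's formula to $\zeta^nf(\sqrt n(\zeta+1/\zeta))D(\zeta)$ at $\zeta=w$. Since the value there
is real,
\begin{equation}\label{cauchy}
w^nf(a)D(w)=\frac1{2\pi}\int_0^{2\pi}f(t)\,|D|\,\re W\,d\tau,\qquad
W=\frac{\zeta^nD/|D|}{1-w\bar\zeta}.
\end{equation}
The mean of $|W|^2$ is $1/(1-w^2)$. Write $W^2=e^{in(2\tau-\sin2\tau)}W_0(\tau)$. The arguments of
$1-\zeta^2$ and $1-w^2\zeta^2$ have uniformly bounded variation. Hence the supremum and the total
variation of $W_0$ are at most $C(1-w)^{-2}+C|\eta|^2(1-w)^{-1}$. By van der Corput's lemma (Stein,
1993, Chapter VIII), the integral of $e^{in(2\tau-\sin2\tau)}$ over any subinterval of $[0,2\pi]$ is
$O(n^{-1/3})$. Integration by parts gives
$$
\frac1{2\pi}\int_0^{2\pi}(\re W)^2d\tau\le\frac{1+e(\eta)}{2(1-w^2)},\qquad
e(\eta)=C\,\frac{1+(1-w)|\eta|^2}{n^{1/3}(1-w)}.
$$
The Cauchy--Schwarz inequality in \eqref{cauchy} now shows that
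$$
I(\eta)\ge2\pi(1-w^2)\,w^{2n}D(w)^2\,(1-e(\eta))\,P(x).
$$
As a function of $\eta$, $D(w)^2$ is proportional to $\exp\{-(1-w^4)|\eta|^2/2\}$. Integrating in
\eqref{slab} gives
$$
EP(Z)\ge\left(1-\frac{C}{n^{1/3}(1-w)}\right)\mathcal E_n(x)P(x),
$$
and Lemma \ref{basic} completes the proof.
\end{proof}

\bigskip

Three lemmas are needed to bound the right side of \eqref{defect} from below. Write
$$
k_n(x,y)=K_n(x,y)\sqrt{\varphi(x)\varphi(y)} .
$$
This is a spectral projection kernel of the harmonic oscillator. Its analysis by stationary phase in
Mehler's formula is well established; see Hanin, Zelditch and Zhou (2017), and see Deleporte and
Lambert (2021) for local limits of such kernels. We give the argument because uniformity up to the
sphere $|x|=R$ is needed.

\begin{lemma}\label{kernel}
Fix $\delta\in(0,1)$ and let $\delta R\le|x|<R$.

(a) As $\Lambda\to\infty$, $\;k_n(x,x)=\gamma q^d\,(1+O(1/\Lambda))$.

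(b) Let $\kappa>0$ be small enough, depending on $\delta$. Let $\Omega(x)$ be the set of $y$ such that
$\kappa\ell\le|y-x|\le2\kappa\ell$ and the angle between $y-x$ and $x$ lies in $[20^\circ,40^\circ]$.
Then $q(y)\asymp q(x)$ on $\Omega(x)$. Every sequence of triples $(n,x,y)$ with $y\in\Omega(x)$ and
$\Lambda(x)\to\infty$ has a subsequence along which
$$
\eps(x)^{d/2}\Lambda(x)^{1/2}\,k_n\big(x,\ y+2\xi/q(y)\big)
$$
converges, locally uniformly in $\xi$, to a function of the form
\begin{equation}\label{waves}
\begin{gathered}
T(\xi)=a_1\cos(\omega_1\cdot\xi+\alpha_1)+a_2\cos(\omega_2\cdot\xi+\alpha_2),\\
a_1,a_2>0,\qquad|\omega_1|=|\omega_2|=1,\qquad0<|\omega_1-\omega_2|<1 .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Within distance $3\kappa\ell$ of $x$, the quantities \eqref{scales} change by factors $1+O(\kappa)$.
In this proof we evaluate them at the midpoint $m=(x+y)/2$. Since $|m|\ge\delta R/2$, we have
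$\eps^2\le1-\delta^2/4$. By Mehler's formula, $k_n(x,y)$ is the coefficient of $z^n$ in
$$
\frac{(2\pi)^{-d/2}}{(1-z)(1-z^2)^{d/2}}
\exp\left\{-\frac{|x-y|^2}8\,\frac{1+z}{1-z}-\frac{|m|^2}2\,\frac{1-z}{1+z}\right\}.
$$
Substitute $z=(1+iu)/(1-iu)$ in Cauchy's formula and open the contour around $u=i$ onto the real line,
passing above $0$. With $C_0=2^{-d}(2\pi)^{-1-d/2}$, this gives
\begin{gather*}
k_n(x,y)=C_0\int(1+u^2)^{(d-1)/2}(-iu)^{-d/2-1}e^{-i\Psi(u)}\,du,\\
\Psi(u)=\frac12\left(R^2\arctan u+\frac{|x-y|^2}{4u}-|m|^2u\right).
\end{gather*}
At infinity this is an oscillatory integral. To justify the deformation, insert the factor
$(1-ihu)^{-d}$, use Jordan's lemma, and let $h\downarrow0$. Now set $u=\eps v$ and
$\sigma=|x-y|/(2\ell)$. Then
\begin{gather}
k_n(x,y)=C_0\,\eps^{-d/2}\int(1+\eps^2v^2)^{(d-1)/2}(-iv)^{-d/2-1}e^{-i\Lambda S(v)/2}\,dv,\label{osc}\\
S'(v)=1-\frac{v^2}{1+\eps^2v^2}-\frac{\sigma^2}{v^2},\qquad S\mbox{ odd}.\nonumber
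\end{gather}
The phase and amplitude extend smoothly to $\eps=0$, so $(\eps,\sigma)$ ranges over a compact set. For
$|v|\ge C$ we have $-S'\ge c\,v^2/(1+\eps^2v^2)$, and the $j$th derivative of $1/S'$ is $O(|v|^{-j})$,
uniformly in the parameters. Repeated integration by parts shows that this range, smoothly cut off,
contributes $O(1/\Lambda)$ to the integral.

For (a) we have $\sigma=0$. The stationary points $\pm(1-\eps^2)^{-1/2}$ are nondegenerate and
contribute $O(\Lambda^{-1/2})$. Near $0$ use $S$ as the variable. The amplitude becomes
$(-iS+0)^{-d/2-1}$ times a smooth compactly supported function equal to $1$ at $0$. Since
$$
(-iS+0)^{-d/2-1}=\frac1{\Gamma(d/2+1)}\int_0^\infty t^{d/2}e^{itS}dt,
$$
this part contributes $2\pi(\Lambda/2)^{d/2}(1+O(1/\Lambda))/\Gamma(d/2+1)$. As $\Lambda/\eps=q^2$,
part (a) follows.

For (b) we have $\sigma\asymp\kappa$. Near $v=0$, $1/S'$ is analytic with a double zero, so each
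integration by parts gains a factor $v/\Lambda$. The exponential is bounded as $v\to0$ in the upper
half-plane, so the indentation can be removed after enough steps. This range contributes
$O(1/\Lambda)$. The stationary points solve
$$
(1-\eps^2)v^4-(1-\eps^2\sigma^2)v^2+\sigma^2=0 .
$$
For small $\sigma$ there are four simple roots $\pm v_1,\pm v_2$, with $v_1/\sigma\to1$ and
$v_2\sqrt{1-\eps^2}\to1$ uniformly as $\sigma\to0$. The contributions of $v_j$ and $-v_j$ are complex
conjugates. Stationary phase in \eqref{osc} therefore gives
$$
\eps^{d/2}\Lambda^{1/2}k_n(x,y)=\sum_{j=1}^2a_j(\eps,\sigma)\cos(\Psi_j+\beta_j)+O(\Lambda^{-1/2}),
$$
where the $a_j$ are continuous and positive, the $\beta_j$ are constants, and $\Psi_j=\Psi(u_j)$ with
$u_j=\eps v_j$.

Let $e$ and $f$ be the unit vectors along $y-x$ and $m$. Because $\Psi'(u_j)=0$,
$$
\nabla_y\Psi_j=\frac14\left(\frac{y-x}{u_j}-(x+y)u_j\right)
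=\frac q2\left(\frac\sigma{v_j}\,e-v_j\sqrt{1-\eps^2}\,f\right).
$$
The equation $\Psi'(u_j)=0$ can be written
$$
\frac{|x-y|^2}{u_j^2}+|x+y|^2u_j^2=4R^2-2|x|^2-2|y|^2,
$$
and it follows that $|\nabla_y\Psi_j|=q(y)/2$. For small $\kappa$, the unit vectors
$2\nabla_y\Psi_1/q(y)$ and $-2\nabla_y\Psi_2/q(y)$ are close to $e$ and $x/|x|$. So the angle between
them lies in $[10^\circ,50^\circ]$. When $y$ moves by $O(1/q)$, each of $\log q$, $\eps$, $\sigma$, $e$
and $f$ changes by $O(1/\Lambda)$. On that scale the amplitudes are asymptotically constant and the
phases asymptotically linear. Pass to a subsequence along which the amplitudes, the two unit vectors,
and the phases modulo $2\pi$ converge.
\end{proof}

\bigskip

The next lemma describes a matching distribution on the scale $1/q$. Let $\mathcal B$ be the space of
functions $g(\xi)=\int e^{i\omega\cdot\xi}\hat g(\omega)\,d\omega$ with $\hat g$ smooth and compactly
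supported in the open unit ball.

\begin{lemma}\label{local}
Take a sequence of pairs $(n,y_n)$ with $\Lambda(y_n)\to\infty$, and matching vectors $X_n$. Put
$q=q(y_n)$ and define measures $\nu_n$ by
$$
\int G\,d\nu_n=(q/2)^d\,E\left[G\big(q(X_n-y_n)/2\big)\big/\varphi(X_n)\right].
$$
Then a subsequence of the $\nu_n$ converges vaguely to a positive measure $\nu$ such that
\begin{equation}\label{parseval}
\int g_1\bar g_2\,d\nu=\int g_1\bar g_2\,d\xi\qquad\mbox{for all }g_1,g_2\in\mathcal B .
\end{equation}
Moreover, $\liminf k_n(y_n,y_n)/(\gamma q^d)\ge1$.
\end{lemma}

\begin{proof}
The operator $\mathcal N=-\nabla_y^2+|y|^2/4-d/2$ has eigenvalues $0,1,2,\dots$, and the eigenfunctions
with eigenvalue at most $n$ span $\sqrt\varphi\,\Pi_n$. In the variable $\xi=q(y-y_n)/2$,
$$
\mathcal N=n+\frac12+\frac{q^2}4(H_n-1),\qquad
H_n=-\nabla_\xi^2+\frac{4\,y_n\cdot\xi}{q^3}+\frac{4|\xi|^2}{q^4}.
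$$
The coefficients of the potential tend to zero, since $|y_n|/q^3\le1/\Lambda$ and $q^2\ge\Lambda$. Norms
below are those of $L^2(d\xi)$.

Fix $g\in\mathcal B$, and choose $b_1<b_2<1$ with $|\omega|^2<b_1$ on the support of $\hat g$. Let
$\chi:\RR\to[0,1]$ be smooth, equal to $1$ up to $b_1$ and to $0$ from $b_2$ on. Put $g_n=\chi(H_n)g$.
For large $n$ this function lies in $\sqrt\varphi\,\Pi_{n-1}$, with complex coefficients allowed.

For each $j$ we have $H_n^jg\to(-\nabla^2)^jg$ in norm. So the spectral measure of $H_n$ at $g$
converges in all its moments, and hence weakly, to a measure with compact support in $[0,b_1)$. By the
Cauchy--Schwarz inequality, $\|H_n^j(g_n-g)\|\to0$ for every $j\ge0$. Interior elliptic estimates then
show that $g_n\to g$ locally uniformly.

The operators $y_i/2\pm\partial/\partial y_i$ lower and raise $\mathcal N$ by one. With $h=4/q^2$ and
$\chi_\pm=\chi(H_n\pm h)$, this gives
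$$
\xi_i\,\chi(H_n)=\frac{\chi_++\chi_-}2\,\xi_i
+\frac{q\,y_{n,i}}4\big(\chi_++\chi_--2\chi(H_n)\big)
+\frac{q^2}4(\chi_+-\chi_-)\frac{\partial}{\partial\xi_i}.
$$
The second difference has operator norm at most $h^2\sup|\chi''|$, and the first at most
$2h\sup|\chi'|$. Hence $\|\xi_ig_n\|$ is bounded.

Moment matching gives $\int|G|^2d\nu_n=\|G\|^2$ for $G\in\sqrt\varphi\,\Pi_n$. Taking $G=g_n$ and
$G=\xi_ig_n$, we find
$$
\int|g_n|^2d\nu_n\to\|g\|^2,\qquad\limsup\int|\xi|^2|g_n|^2d\nu_n<\infty .
$$
For any closed ball some $g\in\mathcal B$ has no zero on it. So the $\nu_n$ are locally bounded, and a
subsequence has a vague limit $\nu$. The second relation prevents mass of $|g_n|^2\nu_n$ from escaping
to infinity. Thus $\int|g|^2d\nu=\|g\|^2$ for all $g\in\mathcal B$, and polarization gives
\eqref{parseval}.

For the last assertion, note that $k_n(y_n,y_n)\ge(q/2)^d|g_n(0)|^2/\|g_n\|^2$. The supremum of
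$|g(0)|^2/\|g\|^2$ over $\mathcal B$ is $(2\pi)^{-d}$ times the volume of the unit ball, which equals
$2^d\gamma$.
\end{proof}

\bigskip

The zeros of a single wave do carry a measure satisfying \eqref{parseval}; this is the local form of
Gaussian quadrature. Two crossing waves behave differently. The general plan of passing to a weak
limit carried by the zeros of an asymptotic formula is familiar from work on spectral sets, such as
Greenfeld and Lev (2017).

\begin{lemma}\label{twowaves}
If a positive measure $\nu$ satisfies \eqref{parseval} and $T$ has the form \eqref{waves}, then
$\int T^2d\nu>0$.
\end{lemma}

\begin{proof}
The vectors $\omega_1+\omega_2$, $\omega_1-\omega_2$ and $2(\omega_1-\omega_2)$ have lengths strictly
between $0$ and $2$. Take a real $g\in\mathcal B$ with $\|g\|=1$ and with $\hat g$ supported close enough
to $0$. If $\omega$ is one of these three vectors, then \eqref{parseval}, applied to
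$ge^{i\omega\cdot\xi/2}$ and $ge^{-i\omega\cdot\xi/2}$, gives
$$
\int e^{i\omega\cdot\xi}g^2\,d\nu=\int e^{i\omega\cdot\xi}g^2\,d\xi=0 .
$$
Let $\xi$ be drawn from the probability measure $g^2\nu$, and put $\Theta_j=\omega_j\cdot\xi+\alpha_j$.
Then
$$
E\cos\Theta_1\cos\Theta_2=0,\qquad E\,e^{2i(\Theta_1-\Theta_2)}=0 .
$$
Suppose $T(\xi)=0$ almost surely. The first equation becomes $-(a_1/a_2)E\cos^2\Theta_1=0$, so both
cosines vanish almost surely. But then $e^{2i(\Theta_1-\Theta_2)}=1$, contrary to the second equation.
\end{proof}

\bigskip

We can now prove the two main results. Recall that $d\ge2$ and that $s$ is given by \eqref{sdef}.

\begin{theorem}\label{gap}
For each $\delta>0$ there are positive constants $s_0$, $c$ and $C$, depending only on $d$ and $\delta$,
such that
$$
c\,s^{-3/2}\ \le\ 1-\frac{p_n(x)}{\lambda_n(x)}\ \le\ C\,s^{-3/2}
$$
whenever $\delta\sqrt n\le|x|\le2\sqrt n-s_0\,n^{-1/6}$. In particular, at these points the
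Lindsay--Basak bound is neither attained nor approached.
\end{theorem}

\begin{proof}
After decreasing $\delta$ we have $|x|\ge\delta R$, and $\Lambda\asymp s^{3/2}$. Since
$p_n(x)/\lambda_n(x)=p_n(x)k_n(x,x)/\varphi(x)$, the upper bound follows from Theorem \ref{inside} and
Lemma \ref{kernel}(a).

For the lower bound, let $q,\eps,\ell,\Lambda$ refer to $x$. We claim that there is a constant $L$ such
that, if $\Lambda\ge L$, $y\in\Omega(x)$ and $X$ is matching, then
\begin{equation}\label{oneball}
E\left[\frac{k_n(x,X)^2}{\varphi(X)}\ ;\ |X-y|\le\frac Lq\right]\ge\frac1{L\,\eps^d\Lambda\,q^d}.
\end{equation}
Otherwise there is a sequence of counterexamples with $L\to\infty$. Along it $\Lambda(y)\to\infty$ as
well. Apply Lemma \ref{kernel}(b), and then Lemma \ref{local} at the points $y$. This produces a function
$T$ as in \eqref{waves} and a measure $\nu$ satisfying \eqref{parseval}. The failure of \eqref{oneball}
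implies that $T^2$ has $\nu$-integral zero over every ball. This contradicts Lemma \ref{twowaves} and
proves the claim.

The set $\Omega(x)$ has volume of order $\ell^d$. So it contains at least $c(q\ell)^d=c\Lambda^d$ points
whose mutual distances exceed $2L/q$. The corresponding balls in \eqref{oneball} are disjoint, and they
miss $x$ once $\kappa\Lambda>L$. By \eqref{defect} and Lemma \ref{kernel}(a),
$$
1-\frac{\Pr(X=x)}{\lambda_n(x)}
=\frac1{k_n(x,x)}\,E\left[\frac{k_n(x,X)^2}{\varphi(X)}\ ;\ X\ne x\right]
\ge\frac{c\,\Lambda^d}{q^{2d}\eps^d\Lambda}=\frac c\Lambda .
$$
This holds for every matching $X$.
\end{proof}

\begin{theorem}\label{final}
(a) As $|s|\to\infty$, $\;p_n(x)/\lambda_n(x)\to1$, uniformly in $n$ and $x$.

(b) There are constants $0<c_1\le c_2<1$, depending only on $d$, such that for all large $n$
$$
c_1\le\inf_{x\in\RR^d}\frac{p_n(x)}{\lambda_n(x)}\le c_2 .
$$
\end{theorem}

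\begin{proof}
For (a) it suffices to consider sequences. If $s\to+\infty$, then $\Lambda\to\infty$, and we combine
Theorem \ref{inside} with the last assertion of Lemma \ref{local}. If $s\to-\infty$, pass to a
subsequence on which $n$ is constant or tends to infinity. Theorem \ref{far} covers the first case. In
the second, the identity $-s=n^{2/3}(1-w)^2/w$ shows that $n^{1/3}(1-w)\to\infty$, and Theorem
\ref{outside} applies.

The upper bound in (b) is Theorem \ref{gap} with $\delta=1$ and $s=s_0$. For the lower bound, part (a)
allows us to assume $|s|\le C$. Put $n_\pm=n\pm\lceil An^{1/3}\rceil$, with $A$ a large constant
depending on $d$. Replacing $n$ by $n_\pm$ changes $s$ to $s\pm A+o(1)$. Both $p_n$ and $\lambda_n$ are
nonincreasing in $n$. For $n_+$ we have $q\asymp n^{1/6}$, so Theorem \ref{inside} gives
$$
p_n(x)\ge p_{n_+}(x)\ge c\,n^{-d/6}\varphi(x).
$$
For $n_-$ write $w^2=e^{-t}$, so that $t\asymp n^{-1/3}$. Theorem \ref{outside} gives
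$$
\lambda_n(x)\le2\,\mathcal E_{n_-}(x)\le C\sqrt n\;t^{(d+3)/2}\,e^{n_-(\sinh t-t)}\varphi(x)
\le C\,n^{-d/6}\varphi(x).
$$
The ratio of these two estimates is bounded below.
\end{proof}

\bigskip

Theorem \ref{gap} applies in particular to the weights of any positive cubature formula of degree $2n$
for the normal law. It also compares two cones of polynomials. By Lemma \ref{basic}(b), $p_n(x)$ is the
infimum of $EP(Z)$ over nonnegative $P\in\Pi_{2n}$ with $P(x)=1$, whereas $\lambda_n(x)$ is the infimum
over sums of squares. So, already in two variables, restricting to sums of squares costs a fixed factor
at suitable points for all large degrees.

Some questions are not settled here. The constants $c$ and $s_0$ in Theorem \ref{gap} come from
compactness and are not explicit. We have not decided when exact equality $p_n(x)=\lambda_n(x)$ holds
for $|x|=o(\sqrt n)$, or between the ranges covered by Theorems \ref{gap} and \ref{far}.

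\end{document}
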